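# The Price of Demand Shocks: A Kolmogorov–Szegő Formula, up to Logarithms, for the Distribution-Free Newsvendor

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the multiple-period newsvendor problem when past demand is fully observed but nothing is assumed about it, not even its range. The firm knows only finitely many shapes that a demand shock may take, such as a step, a new trend, or a fading promotion. Over every horizon, it wants a mismatch cost of at most $1+\varepsilon$ times that of any clairvoyant plan built from these shapes, plus a price per unit of shock that the plan uses.

For every choice of shapes, we show that the least such price is given by a classical mean-square filtering trade-off. The match is up to powers of $\log(1/\varepsilon)$ in the value and argument of the trade-off, and constants depending on the critical fractile and the number of shapes. The price is finite for every $\varepsilon$ exactly when the generating functions of the shapes lie in the Smirnov class. In that case the Kolmogorov–Szegő formula gives the trade-off.

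The policy behind the general bound is not known to be efficient. A second algorithm solves one linear program per period and attains the optimal orders $\varepsilon^{-1}$, $\varepsilon^{-1}$ and $\varepsilon^{-3}$ for level, seasonal and trend shocks. Any salvage value below the purchase cost is allowed.

Keywords: *Newsvendor Problem; Demand Shocks; Demand Forecasting; Online Learning; Prediction Theory; Discrepancy.*

## 1 Introduction and Motivation

A newsvendor commits to a stock level before seeing demand, and then pays for every unit left over and every unit short. When the decision is repeated, past demand is the natural guide, but shocks make it unreliable. A competitor's entry moves demand to a new level. A product that catches on starts a trend. A promotion lifts demand and then fades. A firm that reacts slowly pays for each shock for a long time, while one that reacts quickly chases noise.

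Two traditions address this tension. Forecasting theory assumes a stochastic model and picks the linear filter with the least mean-square error. It handles shocks of very general shape, but its conclusions depend on the model. Machine learning gives guarantees for individual demand sequences, but typically needs a bound on demand or lets its error terms grow with the horizon.

O'Neil, Zhao, Sun, Chaudhary, and Wei (2008) compared the two. Their algorithm, Weighted Majority Newsvendor Shifting (WMNS), pays a multiple of the cost of a clairvoyant piecewise-constant plan, plus a charge for each shock and a discretization term. Their proof needs a known demand range $[m,M]$ and zero salvage value, and their benchmark has level shocks only. They identify the range as the main obstacle to implementation, and they ask for an analysis in expectation.

Their work raises a basic question: with no information about the size or distribution of demand, which shocks can a newsvendor cope with, and at what price? We answer it when the possible shock shapes are known, demand is uncensored, and stock does not carry over. The times and sizes of the shocks, and the noise around them, are arbitrary.

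The main result, Theorem 3, says that the two traditions give the same answer up to logarithmic factors. The worst-case price of a shock is governed by the mean-square trade-off between noise and lag among linear filters. Every linear filter can be turned into a nonlinear ordering policy whose guarantee on *every* sequence reflects the filter's *mean-square* performance. Conversely, every ordering policy yields a linear filter that is nearly as good in mean square. The logarithms involve only the tolerance $\varepsilon$, and never the horizon or the range.

Theorem 4 then identifies exactly the shapes that allow a cost ratio arbitrarily close to one, and exactly those that allow any finite ratio. We also give an implementable algorithm. For any fixed number of shapes, its cost per unit of noise and shock is within a constant factor of the best possible (Theorem 2). For level, seasonal and trend shocks, it attains the optimal order of the price with no logarithmic loss (Theorem 5).

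## 2 Literature Review

Section 2.1 covers inventory models. Section 2.2 covers the closest results in learning and filtering, and the sources of our techniques.

### 2.1 Newsvendor Problem with Incomplete Demand Information

Scarf (1958) found the maximin order given a mean and a variance. For independent, identically distributed demands, Levi, Roundy, and Shmoys (2007) obtained $1+\varepsilon$ guarantees that need no range, and Besbes and Mouchtaki (2023) computed the exact worst-case relative regret.

For changing demand, Graves (1999) analyzed a stochastic model in which exponential smoothing is optimal. Besbes, Gur, and Zeevi (2015) and An, Li, Moseley, and Ravi (2025) give regret rates under variation budgets. Amiri, Sinclair, and Udenio (2026) treat piecewise-stationary demand with lead times. These regret bounds are additive and depend on the horizon. We keep the multiplicative form of O'Neil et al. (2008), which remains meaningful without a range.

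### 2.2 Machine Learning and Filtering Problems

Multiplicative bounds against shifting targets go back to Littlestone and Warmuth (1994). For level shocks, a range-free price of order $1/\varepsilon$ already follows from algorithms for convex optimization with switching costs (Andrew et al. 2013, Bansal et al. 2015). The functional Steiner point of Sellke (2020) similarly gives a price of order $D/\varepsilon$ for a target drifting in $D$ dimensions.

Against a fixed target in a bounded set, Sakaue (2026) proves horizon-free small-loss bounds for general convex losses. They are minimax optimal on $\ell_p$ balls, and they depend logarithmically on the dimension on the simplex. Our reduction uses a dimension that grows with time, so it needs a bound with no such dependence.

Jacobsen and Cutkosky (2022) handle unbounded moving comparators, Zhang, Cutkosky, and Paschalidis (2023) handle comparators built from a dictionary, and Wang, Zhao, and Zhou (2026) give near-optimal rates for higher-order variation. These bounds depend on the horizon. For squared error, worst-case filtering is the subject of $H^\infty$ and regret-optimal estimation (Hassibi, Sayed, and Kailath 1999, Sabag and Hassibi 2021). Juditsky and Nemirovski (2009) measure statistical predictability by the Euclidean norm of a filter, as we do. We know of no earlier characterization, for general shock shapes, of the guarantees achievable under newsvendor or absolute loss.

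We borrow several tools.

- Our algorithm is a perturbed leader (Kalai and Vempala 2005), analyzed through the conjugate of a work function as in Sellke (2020).
- The cosine-squared density and its use with a Metropolis acceptance rule come from Smirnov and Vershynin (2026).
- Lemma 1 follows the tradition of testing a guarantee on random sequences (Cover 1965, Rakhlin and Sridharan 2017).
- Lemma 2 adapts the partial coloring method (Beck 1981, Spencer 1985). The way we use it was suggested by recent work on the Komlós problem, which derives worst-case conclusions from densities that are insensitive to shifts (see Akbas and Sra 2026).
- The lower bound in Theorem 3 uses the argument behind the level-one inequality (Talagrand 1996).

## 3 Algorithm Description and Theoretical Bounds

In each period $t=1,2,\dots$ the firm orders $x_t$ and then observes the demand $d_t$. The selling price is $r$, the purchase cost $c$, the salvage value $s$, and the understock cost $c_u$. Put $b=r-c+c_u$ and $h=c-s$, and assume both are positive. The profit lost relative to ordering exactly $d_t$ is $\ell(d_t-x_t)$, where

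$$\ell(v)=\max\{bv,\,-hv\}.$$

We choose the unit of money so that $b+h=1$. Then $b$ is the critical fractile. Write $\mathrm{Cost}_T=\mathbb E\sum_{t\le T}\ell(d_t-x_t)$, where the expectation is over the policy's own randomization. The letter $C$ denotes positive constants that depend only on $b$, unless we say otherwise.

Demands and orders are measured from a known baseline, possibly zero, so we let them be any real numbers. If actual demand is nonnegative, raising a negative actual order to zero only lowers the cost. Our lower bounds use finitely many sequences at a time. They therefore hold for nonnegative actual demand too, if the guarantee is required for every baseline.

A *shape* is a nonzero real sequence $\varphi=(\varphi_0,\varphi_1,\dots)$, giving the effect of a unit shock after $0,1,\dots$ periods. We identify sequences with power series, $\varphi(z)=\sum_n\varphi_nz^n$, so that convolution $*$ is multiplication. Fix shapes $\varphi^1,\dots,\varphi^p$. Real shock sizes $w^i_j$ define a *plan* $u$, its cost $L$, and its total shock $S$:

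$$u_t=\sum_{i=1}^p\sum_{j=1}^t\varphi^i_{t-j}w^i_j,\qquad L=\sum_{t\le T}\ell(d_t-u_t),\qquad S=\sum_{i=1}^p\sum_{j\le T}|w^i_j|.$$

We call $v=d-u$ the *noise* relative to the plan.

**Definition 1** *A policy is $(a,\lambda)$-competitive if*

$$\mathrm{Cost}_T\le aL+\lambda S$$

*for every horizon $T$, every demand sequence, and every plan. The price of shocks $\lambda^*(\varepsilon)$ is the infimum of the $\lambda$ for which some policy is $(1+\varepsilon,\lambda)$-competitive. The gain $\gamma^*$ is the infimum of the $\gamma$ for which some policy always has $\mathrm{Cost}_T\le\gamma(\|v\|_1+S)$. An empty infimum is $\infty$.*

Demand is not assumed to follow any plan. The plan is a benchmark chosen in hindsight.

We first describe an algorithm, Perturbed Leader Newsvendor (PLN), for a firm that sees a vector of covariates $f_t\in\mathbb R^D$ with $\|f_t\|_2\le1$ before ordering. Section 3.2 shows how to simulate such covariates.

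**Algorithm PLN**

**Step 1. Initialize constants.** Given $\varepsilon>0$, let $\lambda=\frac\pi2(1+1/\varepsilon)$. Let $\rho_\lambda$ be the probability density that vanishes outside $Q=[-\lambda,\lambda]^D$ and on $Q$ equals

$$\rho_\lambda(\xi)=\prod_{j=1}^D\frac1\lambda\cos^2\Big(\frac{\pi\xi_j}{2\lambda}\Big).$$

Perform Steps 2 and 3 in each period $t$.

**Step 2. Draw a perturbation.** Draw $\zeta$ from $\rho_\lambda$ and accept it with probability $\min\{1,\rho_\lambda(\zeta+f_t)/\rho_\lambda(\zeta)\}$. Repeat until a draw is accepted, and set $\xi=\zeta+bf_t$.

**Step 3. Determine the order.** With $\theta_0=0$, choose $\theta_1,\dots,\theta_{t-1}\in\mathbb R^D$ to minimize

$$\sum_{j<t}\Big(\ell(d_j-f_j\cdot\theta_j)+\lambda\|\theta_j-\theta_{j-1}\|_1\Big)-\xi\cdot\theta_{t-1}.$$

Order $x_t=f_t\cdot\theta_{t-1}$.

Step 2 takes at most $1+\varepsilon$ draws on average, and Step 3 is a linear program.

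### 3.1 Shifting Targets without a Demand Range

The acceptance rule lets us charge the whole expected cost of an order to the growth of the hindsight optimum. No exceptional event remains whose cost would have to be bounded by a range. All proofs are in the appendices.

**Theorem 1** *For every dimension $D$, horizon $T$, covariates with $\|f_t\|_2\le1$, real demands, and vectors $\theta_1,\dots,\theta_T$ with $\theta_0=0$, PLN satisfies*

$$\mathrm{Cost}_T\le(1+\varepsilon)\sum_{t\le T}\ell(d_t-f_t\cdot\theta_t)+\frac{\pi(1+\varepsilon)^2}{2\varepsilon}\sum_{t\le T}\|\theta_t-\theta_{t-1}\|_1.$$

The case $D=1$, $f_t=1$ is the level-shock setting of WMNS. If the baseline and the plan lie in $[m,M]$, each constant piece of the plan adds at most $M-m$ to the last sum. The algorithm does not need to know this range, there is no discretization term, and salvage is allowed. For what follows, the important point is that $D$ does not appear in the bound.

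### 3.2 Simulating Covariates

A *filter* is a real sequence $k$ with $k_0=0$. It forecasts $d_t$ by $(k*d)_t=\sum_{j<t}k_{t-j}d_j$. Moving averages and exponential smoothing are examples. Put $\varphi^0(z)=1$, $w^0=v$, and $\psi^i=(1-k)\varphi^i$. For any plan, the forecast errors are

$$e=d-k*d=\sum_{i=0}^p\psi^i*w^i=v-k*v+\sum_{i=1}^p\psi^i*w^i.\tag{1}$$

Thus $\|k\|_2$ measures how much noise the filter passes on, and $\psi^i$ is its lag behind a shock of shape $i$. Define

$$\sigma(k)^2=1+\|k\|_2^2+\sum_{i=1}^p\|\psi^i\|_2^2,\qquad\sigma=\inf_k\sigma(k),$$

$$W(\delta)=\inf\Big\{\Big(\sum_{i=1}^p\|\psi^i\|_2^2\Big)^{1/2}:\ \|k\|_2\le\delta\Big\}.$$

These are quantities of classical forecasting. If all noise terms and shocks were independent with mean zero and variance one, $\sigma$ would be the long-run root-mean-square error of the best filter. The function $W$ is the corresponding trade-off between noise and lag.

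Given $k$ with $\sigma(k)<\infty$, create one covariate for each pair $(i,j)$ with $0\le i\le p$ and $j\le T$. Its value in period $t$ is $\psi^i_{t-j}/\sigma(k)$ if $j\le t$, and zero otherwise. Then $\|f_t\|_2\le1$. By (1), $e_t=f_t\cdot\theta$ for the fixed vector $\theta=\sigma(k)(w^i_j)$.

Run PLN with $\varepsilon=1$ on the errors $e_t$, and add $(k*d)_t$ to its output. Theorem 1 gives

$$\mathrm{Cost}_T\le2\pi\,\sigma(k)\,(\|v\|_1+S).\tag{2}$$

Covariates with $j>t$ do not affect the distribution of the order in period $t$, so the policy does not need to know $T$.

### 3.3 Certificates

Bringing the coefficient of $L$ down to $1+\varepsilon$ at nearly the least price takes a different argument. No fixed filter suffices, even for level shocks with $b=h$. A filter that absorbs a step at finite cost has $\sum_nk_n=1$. It then pays $1+\|k\|_1\ge2$ times the cost of the zero plan on a single outlier.

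We begin with an exact test of whether a guarantee is achievable. Let $\nu$ give probability $h$ to the value $b$ and probability $b$ to the value $-h$. It has mean zero and variance $bh$. Let $y_1,y_2,\dots$ be independent with law $\nu$.

A *certificate* for a set $G\subset\mathbb R^T$ is a function $g=g(y_1,\dots,y_T)$ with values in $G$ such that, for some constants $c_t\ge1$,

$$\mathbb E[g_t\mid y_1,\dots,y_t]=c_ty_t\qquad(t\le T).\tag{3}$$

**Lemma 1** *Let $G\subset\mathbb R^T$ be nonempty, compact and convex. Some policy has $\mathrm{Cost}_T\le\max_{g\in G}\langle g,d\rangle$ for all $d\in\mathbb R^T$ if and only if $G$ has a certificate. In that case there is a certificate with all $c_t=1$. Moreover, the policy can be taken to order a linear combination of past demands, with weights that depend only on which earlier periods had stockouts.*

Rules of this form resemble the adaptive smoothing of Trigg and Leach (1967). To build a certificate we use a random vector that satisfies many linear constraints with certainty, while each coordinate is almost independent of the others. Write $X_{-t}$ for the vector $X$ with coordinate $t$ removed.

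**Lemma 2** *Let $A$ be a real matrix with $T$ rows, all of whose rows and columns have Euclidean norm at most one. Let $0<\eta\le1/2$. There is a finitely supported random vector $X\in[-h,b]^T$ with mean zero such that:*

*(i) $\|A^{\mathsf T}X\|_\infty\le C_0\log^{3/2}(1/\eta)$ always, where $C_0$ is an absolute constant;*

*(ii) for each $t$, the law of $(X_t,X_{-t})$ is within total variation distance $\eta$ of a product law whose first factor is $\nu$.*

### 3.4 Bounds for Arbitrary Shock Shapes

The first bound shows that (2) is optimal up to a factor depending only on $b$ and $p$.

**Theorem 2** *For any $p$ shapes,*

$$\sqrt{\frac{bh}{p+1}}\;\sigma\ \le\ \gamma^*\ \le\ 2\pi\sigma .$$

The next is our main result.

**Theorem 3** *There is a constant $C$, depending only on the critical fractile $b$, such that for any $p$ shapes and any $0<\varepsilon\le1$, with $\Lambda=1+\log(1/\varepsilon)$,*

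$$\sqrt{\frac{bh}{p}}\;W\big(C\varepsilon\Lambda^{1/2}\big)\ \le\ \lambda^*(\varepsilon)\ \le\ C\Lambda^{3/2}\,W\Big(\frac{\varepsilon}{C\Lambda^{3/2}}\Big).$$

*When the upper bound is finite, it is achieved by a deterministic policy that does not know the horizon. The lower bound holds for randomized policies as well.*

Both theorems allow infinite values. Neither assumes that the shapes are smooth, bounded, or generated by a finite-dimensional model.

Some unbounded factor is necessary in the upper bound of Theorem 3. For a shape that is square-summable but not absolutely summable, $W$ is bounded, yet $\lambda^*(\varepsilon)\to\infty$ as $\varepsilon\to0$ (Appendix E).

## 4 Results for Particular Shocks

### 4.1 Which Shocks Can Be Coped With

A power series is of *bounded type* if it equals $F_1/F_2$, where $F_1$ and $F_2$ are bounded and analytic in the unit disc and $F_2(0)\ne0$. It is in the *Smirnov class* if $F_2$ can be chosen outer, meaning that $\log|F_2(0)|$ equals the mean of $\log|F_2|$ on the unit circle.

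**Theorem 4** *For any finite list of shapes:*

*(a) Some policy is $(a,\lambda)$-competitive with finite $a$ and $\lambda$ if and only if every shape is of bounded type.*

*(b) The price $\lambda^*(\varepsilon)$ is finite for every $\varepsilon>0$ if and only if every shape is in the Smirnov class.*

*(c) If every shape is in the Smirnov class, put*

$$I(q)=\frac1{2\pi}\int_{-\pi}^{\pi}\log\Big(1+q\sum_{i=1}^p|\varphi^i(\mathrm e^{\mathrm i\vartheta})|^2\Big)\,d\vartheta .$$

*Then $\sigma^2=\exp I(1)$, and for every $\delta>0$,*

$$W(\delta)^2=\sup_{q>0}\frac{\exp I(q)-1-\delta^2}{q}.$$

Part (c) is the classical Kolmogorov–Szegő formula, in the form we need. Together with Theorem 3, it reduces the worst-case price to a one-dimensional integral.

### 4.2 Effect of Shock Type

For the shapes used most in practice, the logarithms can be removed and PLN is optimal in order.

**Theorem 5** *Let $P$ be a nonconstant real polynomial with $P(0)=1$ and all roots on the unit circle. Let $\kappa$ be the largest multiplicity of a root. For the single shape $1/P$,*

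$$\lambda^*(\varepsilon)=\Theta\big(\varepsilon^{1-2\kappa}\big)\qquad\text{as }\varepsilon\to0,$$

*with constants depending on $P$ and $b$. The upper bound is achieved by PLN with $2\deg P$ simulated covariates.*

The upper bound also covers any finite list of polynomial multiples of $1/P$, since a unit shock of such a shape is a bounded combination of shocks of shape $1/P$. For instance, $P=(1-z)(1-z^{12})$ handles level, trend and monthly seasonal shocks together.

| Shock type | Shape | Price $\lambda^*(\varepsilon)$ as $\varepsilon\to0$ |
|---|---|---|
| Fading promotion | any square-summable $\varphi$ | $O(\log^{3/2}(1/\varepsilon))$ |
| Level | $1/(1-z)$ | $\Theta(\varepsilon^{-1})$ |
| Seasonal, fixed period $n$ | $1/(1-z^n)$ | $\Theta(\varepsilon^{-1})$ |
| Trend | $1/(1-z)^2$ | $\Theta(\varepsilon^{-3})$ |
| Power law, $\alpha>1/2$ | $(1-z)^{-\alpha}$ | $\varepsilon^{1-2\alpha}$ up to logarithms |
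| Compound growth, $R>1$ | $1/(1-Rz)$ | infinite, though some larger ratio is achievable |
| Echoes at lags $1,2,4,\dots$ | $\sum_jz^{2^j}$ | infinite for every $\varepsilon$ |

Table 1: The price of shocks for several shapes.

The first row follows from Theorem 3 with $k=0$, and the next three from Theorem 5. The last three are verified in Appendix F. The growth of a shape does not determine its price: polynomial growth of any degree can be absorbed, while the bounded shape in the last row cannot.

### 4.3 Effect of Distribution Type and Salvage Value

The upper bounds hold for each demand sequence, so they can be averaged over any demand process that does not react to the orders. Let PERFECT be the policy that knows the process and orders its conditional critical fractile. Write its orders as a plan with total shock $S$, which is always possible if some $\varphi^i_0\ne0$. Every $(1+\varepsilon,\lambda)$-competitive policy then satisfies

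$$\mathbb E\,\mathrm{Cost}_T\le(1+\varepsilon)\,\mathbb E\,\mathrm{Cost}_T(\mathsf{PERFECT})+\lambda\,\mathbb ES.$$

This needs no independence, density, or finite variance.

The salvage value enters only through $b$ and $h$. The bound of Theorem 1 and the upper bound of Theorem 2 hold uniformly as the salvage value approaches the purchase cost. We do not claim this uniformity for Theorems 3 and 5.

## 5 Concluding Remarks

For known shock shapes and fully observed demand, the worst-case price of shocks is determined, up to logarithms in the tolerance, by mean-square filtering theory. The demand range is not needed. What matters is the shape of the shocks, and the Smirnov class marks exactly where a ratio near one is possible.

Several questions remain. First, we do not know an efficient implementation of the policy in Theorem 3. For general Smirnov shapes, PLN reaches ratio $1+O(\varepsilon)$ with the weaker price bound $O(W(\varepsilon^2)/\varepsilon)$ (Appendix E). Second, the exact logarithmic factors are open. Third, our policies take $\varepsilon$ as an input. Finally, they observe lost demand, and we do not know what replaces Theorem 4 when only sales are recorded.

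## A Proof of Theorem 1

We first recall an estimate of Smirnov and Vershynin (2026). Under $\rho_\lambda$, the coordinates of $\nabla\log\rho_\lambda$ are independent, with mean zero and variance $\pi^2/\lambda^2$. By the Cauchy–Schwarz inequality, for any vector $f$,

$$\mathrm{TV}\big(\rho_\lambda,\rho_\lambda(\cdot+f)\big)\le\frac12\int|f\cdot\nabla\rho_\lambda|\le\frac{\pi\|f\|_2}{2\lambda}.\tag{4}$$

For $\xi\in Q$, let $V_0(\xi)=0$ and

$$V_t(\xi)=\min_{\theta_1,\dots,\theta_t}\Big\{\sum_{j\le t}\big(\ell(d_j-f_j\cdot\theta_j)+\lambda\|\theta_j-\theta_{j-1}\|_1\big)-\xi\cdot\theta_t\Big\}.$$

The objective is nonnegative because $\|\xi\|_\infty\le\lambda$, so this linear program attains its minimum.

Fix $t$ and write $f=f_t$ and $d=d_t$. Let $\theta(\xi)$ be the last vector of a measurably chosen minimizer for $V_{t-1}(\xi)$, with $\theta(\xi)=0$ if $t=1$. Let $x(\xi)=f\cdot\theta(\xi)$. Using the minimizer for $\xi'$ as a candidate at $\xi$ gives

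$$V_{t-1}(\xi)\le V_{t-1}(\xi')+(\xi'-\xi)\cdot\theta(\xi').\tag{5}$$

Adding (5) to the same inequality with $\xi$ and $\xi'$ exchanged shows that $x$ is nondecreasing in the direction $f$.

Let $y\in\{0,b,-h\}$ and suppose $\xi+yf\in Q$. We have

$$\ell(d-f\cdot\theta_t)\ge y(d-f\cdot\theta_t),\qquad\lambda\|\theta_t-\theta_{t-1}\|_1\ge(\xi+yf)\cdot(\theta_t-\theta_{t-1}).$$

These give $V_t(\xi)\ge yd+V_{t-1}(\xi+yf)$. By (5),

$$V_t(\xi)-V_{t-1}(\xi)\ge y\big(d-x(\xi+yf)\big).$$

By monotonicity of $x$, the right side cannot be positive for both $y=b$ and $y=-h$. Therefore

$$V_t(\xi)-V_{t-1}(\xi)\ge b\big(d-x(\xi+bf)\big)^++h\big(x(\xi-hf)-d\big)^+,$$

where a term is omitted if its argument lies outside $Q$.

Let $\pi_t(\xi)=\min\{\rho_\lambda(\xi-bf),\rho_\lambda(\xi+hf)\}$. It vanishes outside $Q$ because $Q$ is convex. Integrating the last inequality against $\rho_\lambda$ and translating the variable in each term gives

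$$\int(V_t-V_{t-1})\,\rho_\lambda\ \ge\ \int\ell\big(d-x(\xi)\big)\,\pi_t(\xi)\,d\xi .$$

Since $b+h=1$, Step 2 draws $\xi$ with density proportional to $\pi_t$. By (4), $\int\pi_t\ge1-\pi/(2\lambda)=1/(1+\varepsilon)$. So the expected cost in period $t$ is at most $(1+\varepsilon)\int(V_t-V_{t-1})\rho_\lambda$.

Summing over $t$ gives $\mathrm{Cost}_T\le(1+\varepsilon)\int V_T\,\rho_\lambda$. Bound $V_T$ by its objective at the given $\theta_1,\dots,\theta_T$. The term $\xi\cdot\theta_T$ integrates to zero, and the theorem follows. ∎

## B Proof of Lemma 1

**From a certificate to a policy.** Let $g$ satisfy (3). A mean-zero function of $y_t$ is a multiple of $y_t$. So for $j<t$ there are functions $\alpha_{tj}$ with

$$\mathbb E[g_j\mid y_{\le t}]-\mathbb E[g_j\mid y_{<t}]=y_t\,\alpha_{tj}(y_{<t}).$$

The policy keeps a record $y_1,y_2,\dots$. In period $t$ it orders

$$x_t=-\frac1{c_t}\sum_{j<t}\alpha_{tj}(y_{<t})\,d_j.$$

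It then records $y_t=b$ if $d_t>x_t$, and $y_t=-h$ otherwise.

Let $M_t=\sum_{j\le t}\mathbb E[g_j\mid y_{\le t}]\,d_j$, with the conditional expectations evaluated at this record. Then

$$M_t-M_{t-1}=c_ty_t(d_t-x_t)=c_t\,\ell(d_t-x_t).$$

Hence $\mathrm{Cost}_T\le M_T=\langle g(y),d\rangle$, and $g(y)\in G$.

**From a policy to a certificate.** Since $\ell$ is convex, replacing each order by its mean makes the policy deterministic without raising its cost.

Consider the finite-dimensional space of adapted processes, meaning those in which $d_t$ is a function of $y_{\le t}$. Give it the inner product $\mathbb E\langle d,d'\rangle$. As $g$ ranges over all functions with values in $G$, the processes $(\mathbb E[g_t\mid y_{\le t}])_{t\le T}$ form a compact convex set $\mathcal C$. Its support function at an adapted $d$ is $\mathbb E\max_{g\in G}\langle g,d\rangle$.

Run the policy on an adapted $d$. The order $x_t$ depends only on $y_{<t}$, so

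$$\mathbb E\langle y,d\rangle=\mathbb E\sum_ty_t(d_t-x_t)\le\mathbb E\sum_t\ell(d_t-x_t)\le\mathbb E\max_{g\in G}\langle g,d\rangle .$$

Thus no hyperplane strictly separates the process $y$ from $\mathcal C$. So $y\in\mathcal C$, which is (3) with all $c_t=1$. ∎

## C Proof of Lemma 2

Put

$$R=\Big\lceil\frac{\log(2/\eta)}{\log(4/3)}\Big\rceil,\qquad H=1+2\sqrt{\log(18R/\eta)}.$$

Let $\mathrm{sh}(x)=\mathrm{sign}(x)(|x|-H)^+$, applied to vectors coordinate by coordinate. This map is 1-Lipschitz, vanishes on $[-H,H]$, and moves each number by at most $H$. We write $\circ$ for the coordinatewise product.

**Construction.** Start at $X=0$ and perform $R$ rounds of the following steps.

1. For each $t$, let $\Delta_t\le1$ be the distance from $X_t$ to the set $\{-h,b\}$.
2. Draw $\tau$ uniformly from $\{\pm1\}^T$. Independently draw $\zeta$ from the density $\rho_1$, with one coordinate for each column of $A$. Put $Y=\mathrm{sh}(A^{\mathsf T}(\Delta\circ\tau))+\zeta$.
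3. Draw $\tau'$ from the conditional law of $\tau$ given $Y$ and the current $X$, conditionally independently of $\tau$.
4. Add $\Delta\circ(\tau-\tau')/2$ to $X$.

The vector $X$ stays in $[-h,b]^T$ and has finite support. Its mean is zero because $\tau$ and $\tau'$ have the same conditional law.

**Proof of (i).** Both $\mathrm{sh}(A^{\mathsf T}(\Delta\circ\tau))$ and $\mathrm{sh}(A^{\mathsf T}(\Delta\circ\tau'))$ are within 1 of $Y$ in every coordinate. So one round changes each coordinate of $A^{\mathsf T}X$ by at most $H+1$. The total is at most $R(H+1)\le C_0\log^{3/2}(1/\eta)$.

**Proof of (ii).** Fix $t$. Let $\tilde A$ be $A$ with row $t$ set to zero, and let $\tilde X$ be the result of the construction with $\tilde A$. We first compare one round of the two constructions, started from the same state.

Let $Z=A^{\mathsf T}(\Delta\circ\tau)$ and $\tilde Z=\tilde A^{\mathsf T}(\Delta\circ\tau)$. Since $|Z_j-\tilde Z_j|\le|A_{tj}|\le1$,

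$$|\mathrm{sh}(Z_j)-\mathrm{sh}(\tilde Z_j)|\le|A_{tj}|\,\mathbf 1\{|\tilde Z_j|>H-1\}.$$

Column $j$ has norm at most one, so Hoeffding's inequality bounds the probability of this event by $2\exp(-(H-1)^2/2)$. Row $t$ has norm at most one, so

$$\mathbb E\|\mathrm{sh}(Z)-\mathrm{sh}(\tilde Z)\|_2^2\le2\exp\big(-(H-1)^2/2\big).$$

By (4), the two laws $\mathsf P$ and $\tilde{\mathsf P}$ of $(\tau,Y)$ are therefore within total variation distance

$$\beta=3\exp\big(-(H-1)^2/4\big)=\frac{\eta}{6R}.$$

Next we add $\tau'$. Consider the law that draws $Y$ from $\tilde{\mathsf P}$ and then $\tau$ from $\mathsf P(\cdot\mid Y)$, defined arbitrarily where the density of $Y$ under $\mathsf P$ vanishes. This law is within $\beta$ of $\mathsf P$, and hence within $2\beta$ of $\tilde{\mathsf P}$. That is,

$$\mathbb E_{Y\sim\tilde{\mathsf P}}\,\mathrm{TV}\big(\mathsf P(\cdot\mid Y),\tilde{\mathsf P}(\cdot\mid Y)\big)\le2\beta .$$

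So the two laws of $(\tau,Y,\tau')$ are within $3\beta$. Coupling the constructions round by round shows that the laws of $X$ and $\tilde X$ are within $3R\beta=\eta/2$.

In the construction with $\tilde A$, the observation $Y$ involves neither $\tau_t$ nor $\Delta_t$. So $\tau_t$ and $\tau'_t$ are independent fair signs, independent of everything else. It follows that $\tilde X_t$ is independent of $\tilde X_{-t}$.

In each round $\tilde X_t$ reaches an endpoint with probability at least $1/4$, and once there it stays. So it finishes away from the endpoints with probability at most $(3/4)^R\le\eta/2$. Round it to $b$ with probability $\tilde X_t+h$, and to $-h$ otherwise. This leaves the endpoints unchanged, and it produces the law $\nu$ because $\mathbb E\tilde X_t=0$. Hence the law of $\tilde X_t$ is within $\eta/2$ of $\nu$, which proves (ii). ∎

## D Proof of Theorem 2

The upper bound is (2). For the lower bound we extract a filter from certificates.

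Let $g$ be a certificate with all $c_t=1$, and define the $T\times T$ matrices

$$B_{tj}=\frac{\mathbb E[y_tg_j]}{bh},\qquad K=\mathrm{Id}-B.$$

By (3), $K$ is strictly lower triangular. The variables $y_t/\sqrt{bh}$ are orthonormal, so Bessel's inequality gives, for every fixed $u\in\mathbb R^T$,

$$\|Bu\|_2^2\le\frac{\mathbb E\langle g,u\rangle^2}{bh}.\tag{6}$$

**Claim.** *Suppose that for every $T$ there is such a certificate for which all columns of $K$ have norm at most $\delta$ and, always,*

$$\Big|\sum_{t=j}^Tg_t\,\varphi_{t-j}\Big|\le\lambda\qquad(j\le T)\tag{7}$$

*for each shape $\varphi$ in a given list. Then some filter has $\|k\|_2\le\delta$ and $\|(1-k)\varphi\|_2\le\lambda/\sqrt{bh}$ for each of these shapes.*

To prove the claim, average $K$ along its diagonals:

$$k^{(T)}_n=\frac1T\sum_{j=1}^{T-n}K_{j+n,j}.$$

This is an average of $T$ sequences of norm at most $\delta$. Along a subsequence of horizons, it converges coordinatewise to a filter $k$ with $\|k\|_2\le\delta$.

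Fix a shape $\varphi$ in the list. For each $j\le T$, consider the sequence whose $n$th term is $\sum_{l=0}^nB_{j+n,j+l}\,\varphi_l$ for $n\le T-j$, and zero afterwards. By (6) and (7), its norm is at most $\lambda/\sqrt{bh}$. The same bound holds for the average of these sequences over $j$.

The entries of $B$ are bounded by $\max\{1,\delta\}$. So for fixed $n$, the $n$th term of that average differs from the $n$th coefficient of $(1-k^{(T)})\varphi$ by $O(1/T)$. Passing to the limit and applying Fatou's lemma proves the claim.

Now suppose some policy has gain $\gamma$. By linear programming duality, the minimum of $\gamma(\|v\|_1+S)$ over plans equals $\max_{g\in G}\langle g,d\rangle$. Here $G$ is defined by (7) with $\lambda=\gamma$ for the shapes $\varphi^0,\dots,\varphi^p$.

Lemma 1 supplies a certificate with all $c_t=1$. The constraint for $\varphi^0=1$ says $|g_j|\le\gamma$. By (6), the columns of $B$, and hence those of $K$, have norm at most $\gamma/\sqrt{bh}$. The claim gives a filter with

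$$\sigma(k)^2=\sum_{i=0}^p\|(1-k)\varphi^i\|_2^2\le\frac{(p+1)\gamma^2}{bh}.$$

This is the lower bound. ∎

## E Proof of Theorem 3

**Lower bound.** Suppose a policy is $(1+\varepsilon,\lambda)$-competitive. By linear programming duality, the minimum of $(1+\varepsilon)L+\lambda S$ over plans equals $\max_{g\in G}\langle g,d\rangle$. Here $G$ consists of the $g\in(1+\varepsilon)[-h,b]^T$ that satisfy (7) for $\varphi^1,\dots,\varphi^p$. Let $g$ be a certificate for $G$ with all $c_t=1$.

Given $y_j=b$, the variable $g_j-y_j$ has mean zero and is at most $\varepsilon b$. Its conditional mean absolute value is therefore at most $2\varepsilon b$. Given $y_j=-h$, the corresponding bound is $2\varepsilon h$. Hence

$$\mathbb E|y_j-g_j|\le4\varepsilon bh\le\varepsilon,\qquad\text{and also}\qquad|y_j-g_j|\le2.\tag{8}$$

Let $Z=\langle y,u\rangle$ for a unit vector $u$. Hoeffding's inequality gives $\Pr(|Z|>x)\le2\exp(-2x^2)$, so $\mathbb E(|Z|-\Lambda^{1/2})^+\le\varepsilon$. By (8),

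$$\mathbb E[Z(y_j-g_j)]\le\Lambda^{1/2}\,\mathbb E|y_j-g_j|+2\,\mathbb E(|Z|-\Lambda^{1/2})^+\le3\varepsilon\Lambda^{1/2}.$$

The left side equals $bh\sum_tu_tK_{tj}$, with $K$ as in Appendix D. So every column of $K$ has norm at most $3\varepsilon\Lambda^{1/2}/(bh)$. The claim in Appendix D now gives

$$W\Big(\frac{3\varepsilon\Lambda^{1/2}}{bh}\Big)\le\sqrt{\frac p{bh}}\;\lambda .$$

**Upper bound: the constraint set.** Put

$$\eta=\frac{\varepsilon bh}8,\qquad\Gamma=C_0\log^{3/2}(1/\eta),\qquad\delta=\frac{\varepsilon\min\{b,h\}}{4\sqrt2\,\Gamma}.$$

We may assume $W(\delta)<\infty$. Also $W(\delta)>0$, because multiplying by $1-k$ preserves the first nonzero coefficient of a shape. Choose a filter with $\|k\|_2\le\delta$ and

$$W'=\Big(\sum_{i=1}^p\|\psi^i\|_2^2\Big)^{1/2}\le2W(\delta).$$

Fix $T$, and let $\mathcal T(\psi)$ denote the $T\times T$ matrix of convolution by $\psi$. Every row and column of

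$$A=\frac1{\sqrt2}\Big[\ \frac{\mathcal T(k)}\delta\quad\frac{\mathcal T(\psi^1)}{W'}\quad\cdots\quad\frac{\mathcal T(\psi^p)}{W'}\ \Big]$$

has norm at most one. By (1), for every plan,

$$e=v+A\theta,\qquad\theta=\sqrt2\,(-\delta v,\,W'w^1,\dots,W'w^p).\tag{9}$$

Define

$$G_T=\frac1{1-\varepsilon/4}\big\{x\in[-h,b]^T:\ \|A^{\mathsf T}x\|_\infty\le\Gamma\big\}.$$

Since $\min\{b,h\}\|v\|_1\le L$, every $g\in G_T$ satisfies

$$\langle g,e\rangle\le\frac{L+\sqrt2\,\Gamma(\delta\|v\|_1+W'S)}{1-\varepsilon/4}\le(1+\varepsilon)L+4\Gamma\,W(\delta)\,S.\tag{10}$$

**Upper bound: the certificate.** Take $X$ from Lemma 2, and let $U_1,\dots,U_T$ be independent uniform variables, independent of $X$. By (ii) and the triangle inequality, the law of $(X_t,X_{>t})$ is within $2\eta$ of the product of $\nu$ and the law of $X_{>t}$.

For each value of $X_{>t}$, couple the conditional law of $X_t$ optimally with $\nu$, using $U_t$. This defines $y_t$ as a function of $(X_t,X_{>t},U_t)$. It has conditional law $\nu$ given $X_{>t}$, and $\Pr(y_t\ne X_t)\le2\eta$.

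Let $\mathcal G_t$ be the $\sigma$-field generated by the pairs $(X_j,U_j)$ with $j\ge t$. Then $y_t$ is $\mathcal G_t$-measurable and independent of $\mathcal G_{t+1}$. Hence $y_1,\dots,y_T$ are independent with law $\nu$, and $y_{<t}$ is independent of $(X_t,y_t)$. Because $\mathbb EX_t=0$,

$$\mathbb E[X_t\mid y_{\le t}]=\mathbb E[X_t\mid y_t]=\frac{\mathbb E[X_ty_t]}{bh}\,y_t.$$

Since $|y_t(X_t-y_t)|\le1$, the coefficient is at least $1-2\eta/(bh)=1-\varepsilon/4$. By (i) and convexity,

$$g=\frac{\mathbb E[X\mid y_1,\dots,y_T]}{1-\varepsilon/4}$$

takes values in $G_T$. It is therefore a certificate for $G_T$.

Run the policy of Lemma 1 on the errors $e_t$, and add $(k*d)_t$ to its orders. Its cost is at most the right side of (10). Since $\Gamma\le C\Lambda^{3/2}$ and $W$ is nonincreasing, this is the stated bound for horizon $T$.

**Upper bound: removing the horizon.** Let $g$ be a certificate for $G_{T'}$, where $T'\ge T$. The vector $\mathbb E[g\mid y_{\le T}]$ lies in $G_{T'}$, and by (3) it vanishes after coordinate $T$. Its first $T$ coordinates therefore form a certificate for $G_T$.

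By a diagonal argument, these restricted certificates converge for every $T$ along one sequence $T'\to\infty$. The limits are certificates, and they are consistent under restriction. The weights that Lemma 1 uses in period $t$ depend only on the restriction to horizon $t$. So the limits define a single policy that satisfies the bound for all $T$. ∎

**Two remarks used in the text.** First, run PLN on $e$, using the rows of $A$ as covariates and a filter chosen for $\delta=\varepsilon^2$. By (9) and Theorem 1, the resulting policy has ratio $1+O(\varepsilon)$ and price $O(W(\varepsilon^2)/\varepsilon)$.

Second, suppose that for a single shape, $\lambda^*(\varepsilon)<\lambda$ for all $\varepsilon$. For fixed $T$, (8) shows that the certificates converge to $g=y$ as $\varepsilon\to0$. Then (7) holds for every $y\in\{b,-h\}^T$. Choosing $y_t$ to match the sign of $\varphi_{t-1}$ and letting $T\to\infty$ gives $\min\{b,h\}\|\varphi\|_1\le\lambda$. So the price is unbounded whenever the shape is not absolutely summable.

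## F Proof of Theorem 4

Let $H^2$ be the space of power series with square-summable coefficients. We use the following standard facts (Duren 1970).

- The Smirnov class contains $H^2$, and it is closed under products and under division by outer functions.
- A nonzero member $F$ has boundary values almost everywhere, $\log|F|$ is integrable on the circle, and $\log|F(0)|$ is at most its mean.
- A member with square-integrable boundary values lies in $H^2$.
- A nonzero member is the product of an inner and an outer function, uniquely up to constants. An inner function is bounded and analytic with boundary modulus one. Any two inner functions have a greatest common inner divisor.

Throughout, $F$ stands for $1-k$, so $F(0)=1$.

**Part (a).** Since $\min\{b,h\}|v|\le\ell(v)\le|v|$, a finite guarantee exists exactly when $\gamma^*<\infty$. By Theorem 2, this holds exactly when some real $F\in H^2$ with $F(0)=1$ has $F\varphi^i\in H^2$ for all $i$.

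If such an $F$ exists, each $\varphi^i=(F\varphi^i)/F$ is of bounded type. Conversely, suppose all shapes are of bounded type. Multiply their bounded denominators and normalize the product to equal one at zero. Taking real parts of its coefficients gives a suitable $F$, because the shapes are real.

**Part (c).** Let $\Phi_q=1+q\sum_{i=1}^p|\varphi^i|^2$ on the circle. Its logarithm is integrable. If $F$ and all the $F\varphi^i$ lie in $H^2$, then Parseval's identity and Jensen's inequality give

$$\|F\|_2^2+q\sum_i\|F\varphi^i\|_2^2=\frac1{2\pi}\int|F|^2\Phi_q\ \ge\ |F(0)|^2\exp I(q)=\exp I(q).$$

Let $O$ be the outer function with $|O|^2=\Phi_q$ and $O(0)>0$. Its coefficients are real because $\Phi_q$ is even. The function $F=O(0)/O$ is bounded. Each $F\varphi^i$ is in the Smirnov class with bounded boundary values, and hence in $H^2$. This $F$ attains equality, so

$$\min_k\Big(\|k\|_2^2+q\sum_{i=1}^p\|\psi^i\|_2^2\Big)=\exp I(q)-1.\tag{11}$$

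Taking $q=1$ gives the formula for $\sigma$. By dominated convergence, $I(q)\to0$ as $q\to0$. So (11) also shows that $W(\delta)<\infty$ for every $\delta>0$.

The function $\omega(x)=W(\sqrt x)^2$ is finite and nonincreasing on $(0,\infty)$. It is convex, as one sees by averaging filters. By (11), $\inf_x(x+q\omega(x))=\exp I(q)-1$. Hence, for all $q>0$,

$$\omega(x)\ge\frac{\exp I(q)-1-x}{q}.$$

If $\omega$ has a negative subgradient $-1/q$ at $x$, equality holds for that $q$. Otherwise $x$ minimizes $\omega$, and equality is approached as $q\to\infty$. This proves (c).

**Part (b).** By Theorem 3, $\lambda^*(\varepsilon)$ is finite for all $\varepsilon>0$ exactly when $W(\delta)$ is finite for all $\delta>0$. We have just shown that Smirnov shapes have this property.

Conversely, suppose $W(\delta)<\infty$ for all $\delta>0$, and fix a shape $\varphi$. There are $F_n\in H^2$ with $F_n(0)=1$, $\|F_n\|_2\to1$, and $F_n\varphi\in H^2$. Write $\varphi=J_1O_1/(J_2O_2)$, where $O_1,O_2$ are outer and $J_1,J_2$ are inner with no common nonconstant inner divisor.

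The identity $F_nJ_1O_1=(F_n\varphi)J_2O_2$ shows that $J_2$ divides the inner factor of $F_n$. So $F_n/J_2$ lies in $H^2$ and has the same norm as $F_n$. Therefore

$$1=|J_2(0)|\cdot|(F_n/J_2)(0)|\le|J_2(0)|\,\|F_n\|_2 .$$

Letting $n\to\infty$ gives $|J_2(0)|=1$. By the maximum principle $J_2$ is constant, so $\varphi$ is in the Smirnov class. ∎

**The last three rows of Table 1.** The function $(1-z)^{-\alpha}$ is outer. For $\alpha>1/2$, rescaling $\vartheta$ shows that $I(q)=\Theta(q^{1/(2\alpha)})$ for $q\le1$. For $q\ge1$ we have $\exp I(q)\le q\exp I(1)$. Part (c) then gives $W(\delta)=\Theta(\delta^{1-2\alpha})$ as $\delta\to0$, and Theorem 3 applies.

For $R>1$, the function $1/(1-Rz)$ is of bounded type. It has a pole in the disc, so it is not in the Smirnov class.

Finally, a function of bounded type has finite radial limits almost everywhere. The high-indices theorem (Hardy and Littlewood 1926) says that if $\sum_ja_jx^{2^j}$ has a finite limit as $x\uparrow1$, then $\sum_ja_j$ converges. Along any radius, the coefficients of $\sum_jz^{2^j}$ have modulus one. So this series has no finite radial limit, and it is not of bounded type.

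## G Proof of Theorem 5

In this appendix, constants may depend on $P$ and $b$. Write $P(z)=\prod_\omega(1-\omega z)^{\kappa_\omega}$ with distinct $\omega$ of modulus one, and let $N=\deg P$.

**Upper bound.** We split each multiple root into nearby simple roots. For an integer $n$, replace each $\omega$ by the $\kappa_\omega$ numbers

$$\mu=\omega\,\mathrm e^{\mathrm il/n},\qquad l=-\tfrac{\kappa_\omega-1}2,\ -\tfrac{\kappa_\omega-1}2+1,\ \dots,\ \tfrac{\kappa_\omega-1}2 .$$

Let $P_n(z)=\prod_\mu(1-\mu z)$. This polynomial is real and has the same leading coefficient as $P$. For large $n$ the numbers $\mu$ are distinct, so

$$\frac1{P_n}=\sum_\mu\frac{\beta_\mu}{1-\mu z},\qquad\frac P{P_n}=1+\sum_\mu\frac{\alpha_\mu}{1-\mu z},$$

where $\beta_\mu=\prod_{\mu'\ne\mu}(1-\mu'/\mu)^{-1}$ and $\alpha_\mu=\beta_\mu P(1/\mu)$.

If $\mu$ comes from $\omega$, then $|\beta_\mu|\le Cn^{\kappa_\omega-1}$ and $|P(1/\mu)|\le Cn^{-\kappa_\omega}$. Hence $|\alpha_\mu|\le C/n$.

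Use the filter given by $1-k=P/P_n$. By (1),

$$e_t=v_t+\sum_\mu\mu^tZ_{\mu,t},\qquad Z_{\mu,t}=\sum_{j\le t}\mu^{-j}(\alpha_\mu v_j+\beta_\mu w_j).$$

The sum over $\mu$ is real, so it equals $f_t\cdot\theta_t$ for

$$f_t=N^{-1/2}(\mathrm{Re}\,\mu^t,\,-\mathrm{Im}\,\mu^t)_\mu,\qquad\theta_t=N^{1/2}(\mathrm{Re}\,Z_{\mu,t},\,\mathrm{Im}\,Z_{\mu,t})_\mu .$$

We have $\|f_t\|_2=1$ and $\sum_t\|\theta_t-\theta_{t-1}\|_1\le C(L/n+n^{\kappa-1}S)$. Run PLN on $e$ with these covariates and add $(k*d)_t$ to its orders. Theorem 1 gives

$$\mathrm{Cost}_T\le(1+\varepsilon)L+\frac C\varepsilon\Big(\frac Ln+n^{\kappa-1}S\Big).$$

With $n=\lceil\varepsilon^{-2}\rceil$, this is at most $(1+C\varepsilon)L+C\varepsilon^{1-2\kappa}S$. Rescaling $\varepsilon$ by a constant proves the upper bound.

**Lower bound.** Choose $\omega$ with $\kappa_\omega=\kappa$. Let $\chi$ be a fixed nonzero smooth function with values in $[0,1]$ and compact support in $(0,1)$. Consider the sequence $\omega^t\chi(t/n)$.

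Convolving with $1-\omega z$ replaces $\chi(t/n)$ by its first difference. So convolving with $P$ gives a sequence with $O(n)$ nonzero terms, each of size $O(n^{-\kappa})$. For large $n$, either the real or the imaginary part of $\omega^t\chi(t/n)$ is therefore a plan $u$ on $T=n$ periods with

$$\|u\|_\infty\le1,\qquad\|u\|_2^2\ge n/C,\qquad S\le\|P*u\|_1\le Cn^{1-\kappa}.$$

Suppose a policy is $(1+\varepsilon,\lambda)$-competitive, and take the certificate $g$ from the lower bound in Appendix E. By (7), $|\langle g,u\rangle|\le\lambda S$. By (8), $\mathbb E|\langle y-g,u\rangle|\le\varepsilon n$.

The variable $Z=\langle y,u\rangle$ has $\mathbb EZ^2=bh\|u\|_2^2$ and $\mathbb EZ^4\le C\|u\|_2^4$. Hölder's inequality gives

$$\mathbb E|Z|\ge\frac{(\mathbb EZ^2)^{3/2}}{(\mathbb EZ^4)^{1/2}}\ge\frac{\sqrt n}{C_1}$$

for a constant $C_1$. Combining these estimates,

$$C\lambda n^{1-\kappa}\ge\frac{\sqrt n}{C_1}-\varepsilon n.$$

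Take $n=\lfloor(2C_1\varepsilon)^{-2}\rfloor$. The right side is then at least $\sqrt n/(2C_1)$. For small $\varepsilon$, it follows that $\lambda\ge n^{\kappa-1/2}/C=\Omega(\varepsilon^{1-2\kappa})$. ∎
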